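\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Corr}{\operatorname{Corr}}

\title{Low-degree alignment below the Kesten--Stigum bound\\
and a transition at $n^{1/3}$ communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

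\begin{document}
\maketitle

\begin{abstract}
Consider the sparse assortative block model with $q=n^\chi$ communities,
fixed average degree $d>1$ and fixed signal strength $\la=d^{-\kappa}$. The
work of Chin, Mossel, Sohn and Wein (2025) suggests that no efficient
algorithm labels a constant fraction of the vertices correctly when
$\kappa>\max\{1/2,\chi\}$. We determine what fraction can be labeled
correctly in this hard phase by rounding normalized polynomials of degree
$n^{\Omega(1)}$. Up to factors $n^{o(1)}$, it is
$1/q+(q/n)^{\min\{\kappa,1\}}$. A polynomial-time algorithm in the same class
attains this value.

The Kesten--Stigum (KS) bound is known to be the low-degree threshold for
weak recovery up to $\sqrt n$ communities. Our result shows that, as the
barrier to beating a blind guess by a polynomial factor with such estimators,
it lasts exactly up to $n^{1/3}$ communities. Between $n^{1/3}$ and $n^{1/2}$
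communities the threshold is $d\la^{(1-\chi)/\chi}=1$, and beyond that it is
the information-theoretic one, $d\la=1$. The usual pairwise $L^2$ correlation
does not give these exponents. We instead bound many-point dual certificates
in operator norm and in $L^\theta$ for $\theta<2$.
\end{abstract}

\section{Introduction}

The \emph{stochastic block model}~\cite{HLL83} is a random graph $G$ on $[n]$
with hidden labels $\sigma_1,\dots,\sigma_n$, drawn independently and
uniformly from $[q]$. Given the labels, edges appear independently, with
probability $a/n$ inside a community and $b/n$ across communities. We write
$b=d(1-\la)$ and $a=b+d\la q$, so that $d$ is the average degree and $\la$ is
the signal strength. The quality of an estimate $\hs\in[q]^n$ is its
\emph{alignment}
\[
A(\hs,\sigma)=\max_{\pi\in S_q}\frac1n\sum_{u=1}^n\one\{\hs_u=\pi(\sigma_u)\}.
\]

For fixed $q$, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ11}
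predicted that efficient algorithms outperform guessing exactly above the
\emph{Kesten--Stigum (KS) bound} $d\la^2=1$. The algorithmic half is now a
theorem~\cite{Mas14,MNS18,BLM15,AS18}, and the other half is supported by
lower bounds against low-degree polynomials~\cite{SW25,DHSS25}.

Chin, Mossel, Sohn and Wein~\cite{CMSW25} took up the case $q=n^\chi$. Their
goal is \emph{weak recovery}, meaning alignment bounded away from zero. They
give an efficient algorithm above the KS bound, and a low-degree lower bound
below it when $\chi<1/2$. For $\chi>1/2$ they give an efficient algorithm
when $d\la^{1/\chi}>C(\log d)^2$, and they propose $d\la^{1/\chi}$ as the
signal-to-noise ratio in that range.

With many communities, weak recovery is far more demanding than outperforming
a guess. An estimate that ignores the graph has alignment about $1/q+q/n$,
which leaves a polynomial range of intermediate accuracies. This range
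appears briefly in~\cite{CMSW25}, where it is observed that their walk
statistic reaches an alignment $n^{-c}\gg1/q$ before it is boosted. It leads
to the following question.
\begin{quotation}
\centering\emph{When weak recovery is hard, what alignment can still be
reached efficiently?}
\end{quotation}
We find the exact exponent throughout the hard phase, with a lower bound for
estimators that round normalized low-degree polynomials. The answer shows how
far the hardness theorem of~\cite{CMSW25} can be strengthened. For
$\chi\le1/3$, such estimators gain no polynomial factor over guessing anywhere
below the KS bound. For every $\chi>1/3$ this stronger statement is false.

\subsection{Main results}

Throughout, $d>1$, $\la\in(0,1)$ and $\chi\in(0,1)$ are fixed, and
$q=\lfloor n^\chi\rfloor$ unless stated otherwise. ``With high probability''
means with probability $1-o(1)$ as $n\to\infty$. Define $\kappa>0$ and the
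rate $R_n$ by
\[
\la=d^{-\kappa},\qquad
R_n=\Big(\frac qn\Big)^{\min\{\kappa,1\}}+\frac1{\sqrt n}.
\]
The \emph{hard phase} is the region $\kappa>\max\{1/2,\chi\}$. Equivalently,
$d\la^2<1$ and $d\la^{1/\chi}<1$.

A polynomial does not output a partition, so we must say how it is rounded.
For a random variable $Z\ge0$ and a number $m$, both depending on $n$, write
$Z\prec m$ if $\E Z^r\le n^{o(1)}m^r$ for every fixed $r$. This implies
$Z\le n^\eps m$ with high probability for each $\eps>0$. If it holds uniformly
for polynomially many variables, then it holds for their maximum.

\begin{definition}\label{def:est}
A random vector or matrix has \emph{degree $D$} if its entries are polynomials
of degree at most $D$ in the edge indicators of $G$. The coefficients may be
random, independently of $(G,\sigma)$. A matrix $F\in\R^{n\times q}$ is
\emph{normalized} if
\[
\max_{u,i}|F_{ui}|\prec1
\qquad\text{and}\qquad
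\max_i\sum_uF_{ui}^2\prec\frac nq.
\]
Let $F$ be normalized and of degree $D$. We call $\hs$
\begin{itemize}
\item a \emph{sampled estimator of degree $D$} if, with high probability, all
rows of $F$ are probability vectors, and on this event the labels $\hs_u$ are
drawn independently from the rows;
\item a \emph{thresholded estimator of degree $D$} if, with high probability,
$|F_{u\hs_u}|\ge1$ for all $u$.
\end{itemize}
\end{definition}

The normalization says that $F$ has the scale of the indicator matrix of a
balanced partition. In a thresholded estimator, $F$ supplies each vertex with
a list of candidate labels. The choice from the list is unrestricted, and may
even depend on $\sigma$. Independent uniform default labels $\tau_u$ are also
allowed, since we may replace $F_{ui}$ by $F_{ui}^2+\one\{\tau_u=i\}$. The
definition is modeled on the candidate lists of~\cite{CMSW25} and on the
rounding of normalized polynomials in random optimization~\cite{Wei22}.

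\subsubsection{Achievability}

\begin{theorem}\label{thm:alg}
For every $\eps>0$ there is a sampled estimator of degree $O(\log n)$,
computable in polynomial time, such that with high probability
\[
A(\hs,\sigma)\ge\frac1q+n^{-\eps}R_n.
\]
\end{theorem}

The algorithm is simple. It picks $q$ seed vertices and spreads their names
along paths of length $\log_d(n/q)$. The term $n^{-1/2}$ is just the
fluctuation of a random guess.

\subsubsection{Low-degree hardness}

Our main result says that in the hard phase this algorithm has the optimal
exponent, even among estimators of polynomially large degree.

\begin{theorem}\label{thm:hard}
Suppose $\kappa>\max\{1/2,\chi\}$. There is $c_0=c_0(\kappa,\chi)>0$ such that
the following bounds hold with high probability for every $\eps>0$.
\begin{enumerate}
\item If $\hs$ is a sampled estimator of degree $n^{c_0}$, then
$A(\hs,\sigma)\le 1/q+n^\eps R_n$.
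\item If $\hs$ is a thresholded estimator of degree $n^{c_0}$, then
$A(\hs,\sigma)\le n^\eps(1/q+R_n)$.
\end{enumerate}
\end{theorem}

Since $n^{-1/2}\le1/q+q/n$, the best alignment of these estimators in the hard
phase is
\[
n^{-\min\{\chi,\;\kappa(1-\chi),\;1-\chi\}+o(1)}.
\]
For sampled estimators we also obtain the exponent of the advantage $A-1/q$
when it is much smaller than $1/q$.

Theorem~\ref{thm:hard} follows from a moment inequality that needs no
normalization. For $c\in[q]$, let $\xi^c\in\R^n$ be the centered indicator of
community $c$, that is, $\xi^c_u=\one\{\sigma_u=c\}-1/q$.

\begin{theorem}\label{thm:ineq}
Let $\theta\in(1,2]$ satisfy $d\la^\theta<1$ and $\chi\theta<1$, and put
$\theta'=\theta/(\theta-1)$. Allow any $2\le q\le n^\chi$, and fix an even
integer $r\ge4$. For large $n$, uniformly over vectors $F\in\R^n$ of degree
$D\le n^{(1-\chi\theta)/20}$,
\begin{align}
\E\Big(\sum_{c}\langle F,\xi^c\rangle^2\Big)^{r/2}
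&\le n^{o(1)}\big(\E\|F\|_2^{2r}\big)^{1/2},\label{eq:two}\\
\E\sum_{c}\langle F,\xi^c\rangle^r
&\le n\Big[\big(\E\|F\|_{\theta'}^{r\theta'}\big)^{1/\theta'}
+q^{-r/2}\big(\E\|F\|_2^{2r}\big)^{1/2}\Big].\label{eq:theta}
\end{align}
\end{theorem}

The factor $n$ in~\eqref{eq:theta} becomes $n^{1/r}$ after taking roots. Thus
a low-degree vector has inner product at most about
$\|F\|_{\theta'}+\|F\|_2/\sqrt q$ with every $\xi^c$. The theorem is also
informative for fixed $q$. If $d\la^2<1$, then~\eqref{eq:two} shows that a
low-degree vector with $\|F\|_2^2\prec n$ has
$|\langle F,\xi^c\rangle|\prec\sqrt n$, just like a vector of random signs.

\subsubsection{Phase transition at $n^{1/3}$ communities}

Say that an estimator \emph{beats guessing} if, for some $\eps>0$, its
alignment is at least $n^\eps(1/q+q/n)$ with high probability. Let
\[
\theta_*(\chi)=
\begin{cases}
2,&\chi\le1/3,\\
(1-\chi)/\chi,&1/3\le\chi\le1/2,\\
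1,&\chi\ge1/2.
\end{cases}
\]

\begin{corollary}\label{cor:transition}
If $d\la^{\theta_*}>1$, then some polynomial-time algorithm beats guessing. If
$d\la^{\theta_*}<1$, then no sampled or thresholded estimator of degree
$n^{c_0}$ beats guessing.
\end{corollary}

For example, take $q=n^{2/5}$ and $\la=d^{-3/5}$. These parameters lie inside
the region shown to be hard in~\cite{CMSW25}. Guessing gives alignment
$n^{-0.4}$, while the optimum in our class is $n^{-0.36+o(1)}$.

\subsubsection{Information-theoretic limit}

\begin{theorem}\label{thm:IT}
If $d\la<1$, then no estimator computed from $G$ beats guessing, whatever its
running time.
\end{theorem}

So for $\chi\ge1/2$, the task of beating guessing has no gap between its
statistical and computational thresholds. For $\chi<1/2$ there is a gap for
our class of estimators, because weak recovery is possible in exponential time
once $d\la>14$~\cite[Theorem~1.7]{CMSW25}.

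\subsection{Proof techniques}

Alignment involves a maximum over communities, so we need high moments of
$y_c=\langle F,\xi^c\rangle$. A symmetric homogeneous polynomial of degree $r$
in $(y_c)_{c\in[q]}$ has the form $\sum_{u\in[n]^r}F_{u_1}\cdots F_{u_r}x_u$,
where $x_u$ depends on the labels of $u_1,\dots,u_r$. We replace $x_u$ by a
\emph{certificate} $g_u$, a random variable with the same inner product as
$x_u$ against every low-degree polynomial. The construction is that of Sohn
and Wein~\cite{SW25}, in the basis introduced in~\cite{CMSW25}, extended to $r$
roots. Those works bound the $L^2$ norm of the certificate. We need two other
norms.

For~\eqref{eq:two} we split the tensor $(g_u)$ into matrices and bound their
operator norms. We use the trace method, as is done for graph
matrices~\cite{AMP16}. The main observation is that the coefficient of a graph
in $g_u$ is controlled by the probability that all its edges are open in a
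random-cluster model. Monotonicity of that model gives an inequality of
Shearer type~\cite{CGFS86}, which handles all overlap patterns in the trace at
once.

For~\eqref{eq:theta} we apply H\"older's inequality. Applied directly to
$\sum_cy_c^r$ it loses a power of $n$ for each connected component in the
certificate. We therefore test against Fisher's $r$th
$k$-statistic~\cite{Fis30} of $(y_c)$, whose certificate involves only
connected graphs. It remains to bound centered subgraph counts in $L^\theta$.
Interpolating between $L^1$ and $L^2$ loses a constant per edge, which would
change the exponent because the graphs have logarithmic size. We avoid this by
uncentering most edges and showing that each resulting correction is
polynomially small in $L^2$. Expansions relating centered and uncentered path
counts also appear in~\cite{Mas14}.

\subsection{Discussion and future directions}

The low-degree approach to estimation originates in~\cite{SW22}. For block
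models it has been applied to the correlation $\Corr_{\le D}$ between a
degree-$D$ polynomial and $\one\{\sigma_1=\sigma_2\}-1/q$. The closest result
to ours is the bound $\Corr_{\le D}=O(\sqrt{q/n})$ of~\cite{CMSW25}, valid
below the KS bound for $\chi<1/2$. A balanced labeling with advantage $\eta$
need only have pairwise correlation of order $\eta^2$. So a direct use of that
bound stops at advantage $(q/n)^{1/4}$, whereas $R_n=O(\sqrt{q/n})$ in the hard
phase. Lower bounds that are conditional on low-degree conjectures are given
in~\cite{DHSS25} for $q=n^{o(1)}$ and in~\cite{Li26} for $q\ll n^{1/8}$. They
apply to general algorithms, and they also concern pairwise correlation.
Certificates for products of several coordinates are used, in $L^2$, for the
spiked Wigner model in~\cite{FJSW26}.

For $q\ge\sqrt n$, Carpentier, Giraud and Verzelen~\cite{CGV25a,CGV25b} locate
the low-degree recovery threshold across density regimes, up to
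polylogarithmic factors. Such factors hide the threshold when $d$ and $\la$
are constants. Theorem~\ref{thm:hard} covers the whole region
$d\la^{1/\chi}<1$, and so includes the hardness side
of~\cite[Question~1.9]{CMSW25}. Remark~\ref{rem:corr} states this in terms of
$\Corr_{\le D}$.

Our algorithm uses familiar ideas. Spreading labels from seeds was studied for
many communities in~\cite{KMS16}, and exploring neighborhoods underlies the
log-density method of~\cite{BCCFV10}. The new point is its optimality.

We do not treat growing degrees or the boundary of the hard phase. As with all
low-degree bounds, Theorem~\ref{thm:hard} is evidence about polynomial-time
algorithms and not a theorem about all of them. It would also be interesting
to remove the factors $n^\eps$.

\begin{question}
Suppose $\max\{1/2,\chi\}<\kappa<1/\theta_*$. Is the best efficient alignment
of order exactly $(q/n)^\kappa$, or can logarithmic factors be gained?
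\end{question}

\subsection{An intuition for the rate $(q/n)^\kappa$}

The following picture is heuristic and is not used in the proofs. Take
$\kappa<1$. A ball of radius $k$ has about $d^k$ vertices, and a fraction
$\la^k$ of them inherit the label of the center. A ball with $n/q$ vertices
therefore has purity $(q/n)^\kappa$.

For the converse, suppose that all an efficient algorithm can learn about the
community of a vertex is a bias $\la^k$ at distance $k$. The $\theta$th power
of the $\ell_\theta$ norm of this bias is $\sum_k(d\la^\theta)^k$, which is
bounded when $\theta>1/\kappa$. By H\"older's inequality, no set of size $m$
collects total bias much above $m^{1-\kappa}$. An $L^2$ argument sees only
$\theta=2$ and gives $m^{1/2}$ at best.

\subsection*{Organization}

Section~\ref{sec:alg} sets up the graph counting used throughout and proves
Theorem~\ref{thm:alg}. Section~\ref{sec:hard} proves Theorems~\ref{thm:hard}
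and~\ref{thm:ineq} and Corollary~\ref{cor:transition}. Section~\ref{sec:IT}
proves Theorem~\ref{thm:IT}.

\section{Achievability}\label{sec:alg}

\subsection{Preliminaries and graph counting}

Let $s=d\la$. For a pair $f=\{u,v\}$, let $Y_f$ be its edge indicator and put
\[
p_f=\E[Y_f\mid\sigma]=\frac dn\big(1-\la+\la q\one\{\sigma_u=\sigma_v\}\big),
\qquad X_f=Y_f-p_f.
\]
We call $f$ \emph{monochromatic} if $\sigma_u=\sigma_v$. Note that
$p_f\le dq/n$, and that
\begin{equation}\label{eq:step}
\E[p_{uv}\mid\sigma_u]=\frac dn,\qquad
\E[p_{uv}\,\xi^c_v\mid\sigma_u]=\frac sn\,\xi^c_u.
\end{equation}

For a graph $H$, the symbols $Y^H,X^H,p^H$ denote products over its edges. Let
$v(H)$, $e(H)$ and $\cc(H)$ count its vertices, edges and components, and let
$\Delta(H)=e(H)-v(H)+\cc(H)$ be its cycle rank. We drop the argument when it
is clear. All edges of a set $B$ are monochromatic with probability
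$q^{\Delta(B)-|B|}$. Expanding the product therefore gives
\begin{equation}\label{eq:Z}
\E p^H=\Big(\frac dn\Big)^{e}Z(H),\qquad
Z(H)=\sum_{B\subseteq E(H)}\la^{|B|}(1-\la)^{e-|B|}q^{\Delta(B)}
\in[1,q^{\Delta}].
\end{equation}
Hence
\begin{equation}\label{eq:m}
m(H):=n^{v}\,\E p^H=n^{\cc-\Delta}d^{e}Z(H)\le n^{\cc}d^e(q/n)^\Delta.
\end{equation}

\begin{definition}
An \emph{$r$-core} is a graph with a list of $r$ roots, not necessarily
distinct, in which every component contains a root and every non-root vertex
has degree at least two. Cutting at the roots and at the vertices of degree at
least three divides the edges into paths, possibly closed, called
\emph{threads}. Isomorphisms must respect the list of roots.
\end{definition}

A subgraph of a core with no non-root leaf is a union of threads. We use this
fact repeatedly.

\begin{lemma}\label{lem:count}
Put $K=3(\Delta+r)$ and $N=3(e+r)$. An $r$-core with $e$ edges and cycle rank
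$\Delta$ has at most $K$ threads. There are at most $N^{10(\Delta+r)}$
isomorphism classes of such cores.
\end{lemma}

\begin{proof}
Suppose there are $k$ threads, and $v'$ non-root vertices of degree at least
three. Then $k-v'\le\Delta+r$ and $3v'\le2k$. So $k\le K$ and $v'+r\le K$.
Name the roots and these $v'$ vertices by elements of $[K]$. The core is
determined by the names of the roots and by the endpoints and length of each
thread. This leaves at most $K^r(K^2(e+1))^K\le N^{r+3K}$ possibilities.
\end{proof}

It follows that, for any fixed $r,C,\delta>0$,
\begin{equation}\label{eq:sum}
\sum_{H:\;e(H)\le C\log^2n}(\log n)^{C(\Delta(H)+1)}\,
n^{-\delta(\Delta(H)-C)_+}\le(\log n)^{O(1)},
\end{equation}
where $H$ runs over isomorphism classes of $r$-cores.

\subsection{Path statistics}

In this subsection assume that $\kappa<1$ and
$\delta:=1/2-\kappa(1-\chi)>0$. Let $k=\lfloor\log_d(n/q)\rfloor$. Then $s>1$
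and
\begin{equation}\label{eq:scale}
qs^k\asymp nR_n\asymp n^{1/2+\delta}.
\end{equation}
Call the vertices $1,\dots,q$ \emph{seeds}. Let $W_{ui}$ be the number of
self-avoiding paths of length $k$ in $G$ that go from seed $i$ to $u$ and meet
no other seed. Given $\eta>0$, our estimator samples its labels from
\begin{equation}\label{eq:F}
F_{ui}=n^{-\eta}W_{ui}+\frac1q\Big(1-n^{-\eta}\sum_jW_{uj}\Big).
\end{equation}
The expected number of paths of length at most $k$ leaving the seeds is
$O(n)$. So a depth-first search, stopped after polynomially many steps,
computes $W$ with high probability.

\begin{lemma}\label{lem:norm}
Uniformly in $i$ and $u$, we have $\sum_uW_{ui}\prec n/q$ and
$\sum_iW_{ui}\prec1$. In particular $F$ is normalized, and with high
probability its rows are probability vectors.
\end{lemma}

\begin{proof}
Expand the $r$th moment of either sum over $r$-tuples of paths. Their union
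$\Gamma$, rooted at the endpoints, is a connected $(r+1)$-core with at most
$rk$ edges. Each path is a union of threads, so $\Gamma$ arises from at most
$2^{O(\Delta+1)}$ tuples.

In the first sum one vertex of $\Gamma$ is fixed. By~\eqref{eq:m}, the
expected number of copies of $\Gamma$ is at most $d^{rk}(q/n)^\Delta$. Now
apply~\eqref{eq:sum} and $d^k\le n/q$.

In the second sum, suppose that $\Gamma$ contains $h$ seeds. The expected
number of copies is at most $d^{e}(q/n)^{h+\Delta}$. Add the paths one at a
time. A path that brings a new edge either brings a new seed or increases the
cycle rank. Hence $e\le k\min\{r,h+\Delta\}$, and the expected number of copies
is at most $(q/n)^{(\Delta-r)_+}$. Apply~\eqref{eq:sum} again.
\end{proof}

Let $J$ be the number of distinct labels among the seeds. Since
$\E J\ge0.63q$, the bounded differences inequality gives $J\ge0.6q$ with high
probability. Choose a permutation $\pi$, depending only on the labels of the
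seeds, such that $\pi(i)=\sigma_i$ for $J$ seeds $i$.

\begin{lemma}\label{lem:Q}
With high probability, $Q:=\sum_{u,i}W_{ui}\,\xi_u^{\pi(i)}\ge qs^k/3$.
\end{lemma}

\begin{proof}
Let $\E'$ and $\Var'$ be conditional on the labels of the seeds. For a path
$\gamma$ from $i$ to $u$, \eqref{eq:step} gives
$\E'[Y^\gamma\xi^c_u]=(s/n)^k\xi_i^c$. There are $(1-o(1))n^k$ possible paths
from each seed. Therefore $\E'Q=(1-o(1))s^k(J-1)$, which is at least $qs^k/2$
with high probability. By Chebyshev's inequality it suffices to prove
$\E\Var'Q=o((qs^k)^2)$.

Two paths with no common non-seed vertex give conditionally independent terms.
There are at most $q^2k^2n^{2k-1}$ other pairs, so the products of their means
total at most $k^2(qs^k)^2/n$ in absolute value. We bound the expected products
of the two terms according to the union $\Gamma$ of the paths, which is
connected.
\begin{itemize}
\item If the seeds differ, the expected number of copies of $\Gamma$ is at most
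$(q^2/n)d^{2k}(q/n)^\Delta\le n(q/n)^\Delta$.
\item If the seeds agree and $\Delta\ge1$, it is at most
$qd^{2k}(q/n)^\Delta\le n(q/n)^{\Delta-1}$.
\end{itemize}
Since $|\xi^c_u|\le1$, these two cases contribute at most $n^{1+o(1)}$
by~\eqref{eq:sum}.

In the remaining case the paths agree for $h$ steps, up to a vertex $w$, and
are disjoint afterwards. There are at most $qn^{2k-h}$ such pairs.
Apply~\eqref{eq:step} along both branches. Then apply it along the common
part, using $(\xi_w^c)^2=(1-2/q)\xi^c_w+(1-1/q)/q$. The total for a given $h$
is at most
\[
qs^{2(k-h)}\big(s^h+d^h/q\big)\le qs^{2k}+\max\{d^k,s^{2k}\}\le2qs^{2k}+n.
\]
Altogether $\E\Var'Q\le n^{o(1)}(n+qs^{2k})$. This is $o((qs^k)^2)$
by~\eqref{eq:scale}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

First suppose that $\kappa<1$ and $\kappa(1-\chi)<1/2$. Use~\eqref{eq:F} with
$\eta=\min\{\eps,\delta\}/2$. Given $(G,\sigma)$, the number of vertices with
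$\pi(\hs_u)=\sigma_u$ has mean $n/q+n^{-\eta}Q$ and variance at most $n$,
provided the rows of $F$ are probability vectors. The claim follows from
Lemmas~\ref{lem:norm} and~\ref{lem:Q} and~\eqref{eq:scale}.

In the other cases we ignore the graph, and take $F$ to be the indicator
matrix of the labeling described below. It is normalized and has degree zero.

If $\chi>1/2$, then $\kappa\ge1$ and $R_n\asymp q/n\gg1/q$. Give seed $i$ the
label $i$ and label the other vertices uniformly at random. The alignment is
at least $J/n\ge0.6q/n$ with high probability.

If $\chi\le1/2$, then $R_n\asymp n^{-1/2}$. Label all vertices uniformly at
random. Let $N_{ic}$ count the vertices with $\hs_u=i$ and $\sigma_u=c$, and
for $j\le q/2$ let
\[
U_j=N_{2j-1,2j}+N_{2j,2j-1}-N_{2j-1,2j-1}-N_{2j,2j}.
\]
Swapping the labels $2j-1$ and $2j$ whenever $U_j>0$ shows that
$nA\ge\sum_iN_{ii}+\sum_j(U_j)_+$. The variable $U_j$ is symmetric, with
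variance $V=4n/q^2\ge4$ and fourth moment at most $3V^2+V\le4V^2$. H\"older's
inequality gives $\E(U_j)_+\ge\sqrt V/4$. So our lower bound for $nA$ has mean
at least $n/q+\sqrt n/5$ for large $n$. Resampling the two labels of one vertex
changes it by $O(1)$, and does so with probability $O(1/q)$. By the
Efron--Stein inequality its variance is $O(n/q)=o(n)$, which finishes the
proof.\qed

\section{Low-degree hardness}\label{sec:hard}

We begin by deducing the results on alignment from Theorem~\ref{thm:ineq}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta_0=\max\{1,1/\kappa\}$. In the hard phase $\theta_0<2$ and
$\chi\theta_0<1$. Set $c_0=(1-\chi\theta_0)/30$. Every $\theta>\theta_0$ close
enough to $\theta_0$ satisfies the hypotheses of Theorem~\ref{thm:ineq} with
$D=2n^{c_0}$.

Let $F$ be normalized of degree $2n^{c_0}$, with columns $F_i$. Then
$\|F_i\|_{\theta'}^{\theta'}\le\|F_i\|_\infty^{\theta'-2}\|F_i\|_2^2\prec n/q$.
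Apply~\eqref{eq:theta} with $r$ large, followed by Markov's inequality and a
union bound over $i$. With high probability,
\[
q\max_{i,c}|\langle F_i,\xi^c\rangle|
\le n^{\eps/4}\big(n(q/n)^{1/\theta}+\sqrt n\big)
\le T:=n^{1+\eps/2}R_n,
\]
where the last step holds for $\theta$ close enough to $\theta_0$. On this
event, every permutation $\pi$ satisfies
\begin{equation}\label{eq:soft}
\sum_uF_{u\pi(\sigma_u)}\le\frac1q\sum_{u,i}F_{ui}+T.
\end{equation}

For a thresholded estimator, apply~\eqref{eq:soft} to the matrix $(F_{ui}^2)$.
It is normalized, it dominates $\one\{\hs_u=i\}$, and the sum of its entries is
$\prec n$. This proves part~2.

For a sampled estimator, condition on $F$ and $\sigma$. The count $N_{ic}$ of
vertices with $\hs_u=i$ and $\sigma_u=c$ is a sum of independent indicators,
with mean $\mu_{ic}=\sum_{u:\sigma_u=c}F_{ui}$. By Bernstein's inequality, with
high probability $N_{ic}\le\mu_{ic}+O((\sqrt{\mu_{ic}}+1)\log n)$ for all
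$i,c$. Sum this along a permutation, and use~\eqref{eq:soft} and
Cauchy--Schwarz. We get
\[
nA\le n/q+T+O\big((\sqrt{n+qT}+q)\log n\big)=n/q+O(T\log n),
\]
because $T\ge\max\{q,\sqrt n\}$. This proves part~1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
Suppose $d\la^{\theta_*}>1$. If $\chi\le1/3$, then $d\la^2>1$, and a
polynomial-time algorithm reaches constant alignment with high
probability by~\cite[Theorem~1.2(2)]{CMSW25}. If $\chi>1/3$, then $\kappa<1$
and $\kappa(1-\chi)<\chi$, so the estimator of Theorem~\ref{thm:alg} beats
guessing.

Suppose $d\la^{\theta_*}<1$. Then $\kappa>1/\theta_*\ge\max\{1/2,\chi\}$.
Also $\kappa\ge1$ or $\kappa(1-\chi)>\chi$, so $R_n=O(1/q+q/n)$. Apply
Theorem~\ref{thm:hard}.
\end{proof}

From now on we work under the hypotheses of Theorem~\ref{thm:ineq} and write
\[
\rho=d\la^\theta<1,\qquad\delta=1-\chi\theta>0.
\]
Implicit constants may depend on all fixed parameters.

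\subsection{Random-cluster weights}

Dividing the summands in~\eqref{eq:Z} by $Z(H)$ defines a law $\nu_H$ for a
random set $B\subseteq E(H)$. This is a random-cluster measure with cluster
weight $q$. Let
\[
\Phi(H)=\nu_H\big(B=E(H)\big)=\frac{\la^eq^\Delta}{Z(H)}.
\]
By~\eqref{eq:m}, together with $\Phi\le1$ and $Z\ge1$,
\begin{equation}\label{eq:key}
\Phi(H)^2m(H)\le\Phi(H)^\theta m(H)
=n^{\cc}\rho^e\Big(\frac{q^\theta}n\Big)^\Delta Z(H)^{1-\theta}
\le n^{\cc}\rho^en^{-\delta\Delta}.
\end{equation}

\begin{lemma}\label{lem:shearer}
Let $H_1,\dots,H_j$ be subgraphs of $\Gamma$ that cover every edge at least
twice. Then $\prod_i\Phi(H_i)\le\Phi(\Gamma)^2$.
\end{lemma}

\begin{proof}
Cycle rank is supermodular, so $\nu_\Gamma$ satisfies the FKG lattice
condition. It is therefore monotonic~\cite[Section~2.2]{Gri06}: for an edge
set $S$ and an edge $f\notin S$, the probability
$\nu_\Gamma(f\in B\mid B\cap S=S')$ is nondecreasing in $S'$.

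Order the edges of $\Gamma$. Let $t_f$ be the probability that $f\in B$, given
that all earlier edges lie in $B$. Then $\Phi(\Gamma)=\prod_ft_f$. For a
subgraph $H$, the law $\nu_H$ is $\nu_\Gamma$ conditioned on
$B\subseteq E(H)$. So
\[
\Phi(H)=\prod_{f\in E(H)}\nu_\Gamma(f\in B\mid B\cap S_f=S_f'),
\]
where $S_f$ consists of the edges that precede $f$ or lie outside $H$, and
$S'_f$ consists of the edges of $H$ that precede $f$. The number $t_f$ is an
average of such conditional probabilities over supersets of $S_f'$. Hence
$\Phi(H)\le\prod_{f\in E(H)}t_f$. Multiply over $H_1,\dots,H_j$ and use
$t_f\le1$.
\end{proof}

\subsection{Construction of the certificate}

Fix $r\ge2$ and a function $x:[q]^r\to[-1,1]$. For $u\in[n]^r$ write
$x_u=x(\sigma_{u_1},\dots,\sigma_{u_r})$ and $F^u=F_{u_1}\cdots F_{u_r}$. We
view a set $\alpha$ of pairs as a rooted graph whose vertices are the roots
$u_1,\dots,u_r$ and the endpoints of the pairs. Let $\mathcal M_\alpha$ be the
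event that all its edges are monochromatic, and let
$\bar x(\alpha)=\E[x_u\mid\mathcal M_\alpha]$. Given $\mathcal M_\alpha$, the
components of $\alpha$ carry independent uniform labels.

\begin{lemma}\label{lem:cert}
There are numbers $w_\alpha$, depending only on the rooted isomorphism class
of $\alpha$, such that $g_u=\sum_{|\alpha|\le rD}w_\alpha X^\alpha$ has the
following properties.
\begin{enumerate}
\item $\E[h(Y)x_u]=\E[h(Y)g_u]$ for every polynomial $h$ of degree at most
$rD$.
\item $w_\alpha=0$ unless $\alpha$ is a core and $\bar x(\beta)\ne0$ for some
$\beta\subseteq\alpha$.
\item $|w_\alpha|\le2N^{3(\Delta+r)}\Phi(\alpha)$, where $N=3(|\alpha|+r)$ and
$\Delta=\Delta(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to check part~1 for $h=\prod_{f\in\alpha}(Y_f-b/n)$. Put $t=sq/n$,
so that $p_f-b/n$ equals $t$ if $f$ is monochromatic and $0$ otherwise. Let
$V_\beta=\E\prod_{f\in\beta}p_f(1-p_f)$. Let $\P_\beta$ be the law of $\sigma$
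reweighted by the density $V_\beta^{-1}\prod_{f\in\beta}p_f(1-p_f)$. Given
$\sigma$, the $X_f$ are independent and centered. So part~1 reads
\[
\sum_{\beta\subseteq\alpha}w_\beta V_\beta\,t^{|\alpha|-|\beta|}\,
\P_\beta(\mathcal M_{\alpha\setminus\beta})
=t^{|\alpha|}\,\P(\mathcal M_\alpha)\,\bar x(\alpha).
\]
After the substitution
\[
z_\beta=\frac{w_\beta V_\beta}{t^{|\beta|}\P(\mathcal M_\beta)},\qquad
\Pi_{\beta\alpha}=\P_\beta(\mathcal M_{\alpha\setminus\beta})
\frac{\P(\mathcal M_\beta)}{\P(\mathcal M_\alpha)},
\]
this becomes
\begin{equation}\label{eq:tri}
\sum_{\beta\subseteq\alpha}z_\beta\Pi_{\beta\alpha}=\bar x(\alpha).
\end{equation}
The system is triangular with $\Pi_{\alpha\alpha}=1$, and we take its unique
solution.

We claim that $0\le\Pi_{\beta\alpha}\le1$. Regard $\beta$ as a spanning
subgraph of $\alpha$, and suppose it has $j$ more components than $\alpha$.
Then $\P(\mathcal M_\beta)/\P(\mathcal M_\alpha)=q^j$, and some $j$ edges of
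$\alpha\setminus\beta$ form a forest on the components of $\beta$. The law
$\P_\beta$ is unchanged if we apply an independent uniform permutation of
$[q]$ to the labels of each component. So these $j$ edges are all
monochromatic with probability $q^{-j}$, which proves the claim.

If $\bar x$ vanishes on all subsets of $\alpha$, then $z_\alpha=0$
by~\eqref{eq:tri}. We show by induction that $z_\alpha=0$ also when $\alpha$ is
not a core. Obtain $\alpha'$ from $\alpha$ by deleting either the edge at a
non-root leaf or a component with no root. Then
$\bar x(\alpha')=\bar x(\alpha)$, and $\Pi_{\beta\alpha'}=\Pi_{\beta\alpha}$
for all $\beta\subseteq\alpha'$. A proper subset $\beta$ of $\alpha$ that is
not contained in $\alpha'$ is not a core, so $z_\beta=0$. Subtracting the
equations for $\alpha$ and $\alpha'$ gives $z_\alpha=0$. This proves part~2.

Next, a core with $k$ threads has $|z_\alpha|\le(k+1)^k$. Indeed, each proper
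subset that is a core is a union of $j<k$ threads of $\alpha$, and has at most
$j$ threads of its own. By induction and~\eqref{eq:tri},
\[
|z_\alpha|\le1+\sum_{j<k}\binom kjk^j\le(k+1)^k\le N^{3(\Delta+r)}.
\]
Finally, $t^{|\alpha|}\P(\mathcal M_\alpha)=\Phi(\alpha)\,\E p^\alpha$, and
$V_\alpha\ge(1-dq/n)^{rD}\,\E p^\alpha\ge\frac12\E p^\alpha$. This gives
part~3.
\end{proof}

Conditioning on the coefficients of $F$ and applying part~1, we obtain
\begin{equation}\label{eq:dual}
\E\sum_uF^ux_u=\E\sum_uF^ug_u.
\end{equation}
Call $\alpha$ \emph{short} if $|\alpha|\le\log^2n$, and split
$g_u=g_u^{\rm short}+g_u^{\rm long}$ accordingly. For short $\alpha$ we have
\begin{equation}\label{eq:w}
|w_\alpha|\le(\log n)^{O(\Delta+1)}\Phi(\alpha).
\end{equation}
The long part is negligible. The $X^\alpha$ are orthogonal, and
$\E(X^\alpha)^2\le\E p^\alpha$. By Lemmas~\ref{lem:count} and~\ref{lem:cert}
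and~\eqref{eq:key},
\begin{equation}\label{eq:long}
\sum_u\E(g_u^{\rm long})^2
\le4n^r\sum_{\log^2n<e\le rD}\rho^eN^{16r}
\sum_{\Delta\ge0}\big(N^{16}n^{-\delta}\big)^\Delta=n^{-\omega(1)},
\end{equation}
because $N=O(n^{\delta/20})$.

\begin{remark}\label{rem:corr}
Take $r=2$, $u=(1,2)$ and $x_u=\one\{\sigma_1=\sigma_2\}-1/q$. Only connected
cores contribute, and two of their vertices are fixed. The computation
in~\eqref{eq:long}, now summed over all $e$, gives $\E g_u^2=O(1/n)$. By
Cauchy--Schwarz,
\[
\Corr_{\le D}:=\sup_{\deg h\le D}\frac{\E[h x_u]}{\sqrt{\E h^2\,\E x_u^2}}
=O\big(\sqrt{q/n}\big).
\]
So this bound holds with $D=n^{c_0}$ in the whole hard phase, including
$\chi\ge1/2$.
\end{remark}

\subsection{The operator norm bound}

\begin{proof}[Proof of~\eqref{eq:two}]
Take $x(c_1,\dots,c_r)=\prod_{i\le r/2}(\one\{c_{2i-1}=c_{2i}\}-1/q)$. Since
$\sum_c\xi^c_v\xi^c_{v'}=\one\{\sigma_v=\sigma_{v'}\}-1/q$, the left sides
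of~\eqref{eq:two} and~\eqref{eq:dual} agree.

Suppose that a component of $\alpha$ contains $u_i$ for exactly one index $i$.
Averaging over $\sigma_{u_i}$ shows that $\bar x(\beta)=0$ for all
$\beta\subseteq\alpha$. So if $w_\alpha\ne0$, then every component carries at
least two indices. Let $I(\alpha)\subset[r]$ consist of the smallest index of
each component. For nonempty $I\subsetneq[r]$, define a matrix with rows
indexed by $[n]^I$ and columns indexed by $[n]^{I^c}$:
\[
M_I(u_I,u_{I^c})=\sum_{\alpha\text{ short},\;I(\alpha)=I}w_\alpha X^\alpha.
\]
Then
\[
\Big|\sum_uF^ug_u\Big|\le\|F\|_2^r
\Big(\sum_I\|M_I\|_{\rm op}+\Big(\sum_u(g_u^{\rm long})^2\Big)^{1/2}\Big).
\]
By Cauchy--Schwarz and~\eqref{eq:long}, it suffices to show that
$\E\|M_I\|_{\rm op}^2\le n^{o(1)}$.

Fix $\ell$ and expand $\E\operatorname{tr}(M_IM_I^\top)^\ell$. A term is a
sequence of short $r$-cores $\alpha_1,\dots,\alpha_{2\ell}$, in which
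consecutive root lists agree alternately on $I^c$ and on $I$. Let $\Gamma$ be
their union, with all $2\ell r$ roots. It is a core with at most
$2\ell\log^2n$ edges. Every component of $\alpha_{i+1}$ has an index in $I$ and
an index in $I^c$, so it meets $\alpha_i$. Hence
$\cc(\Gamma)\le\cc(\alpha_1)\le r/2$.

The term vanishes unless every edge of $\Gamma$ is covered at least twice. In
that case $|\E\prod_iX^{\alpha_i}|\le\E p^\Gamma$, because
$\E[|X_f|^j\mid\sigma]\le p_f$ for $j\ge2$. Moreover
$\Delta(\alpha_i)\le\Delta(\Gamma)$, so~\eqref{eq:w} and
Lemma~\ref{lem:shearer} give
\[
\prod_i|w_{\alpha_i}|\le(\log n)^{O(\Delta(\Gamma)+1)}\Phi(\Gamma)^2.
\]
Each $\alpha_i$ is a union of threads of $\Gamma$, so a given $\Gamma$ arises
from at most $2^{O(\Delta(\Gamma)+1)}$ terms. Summing over isomorphism classes
and using~\eqref{eq:key} and~\eqref{eq:sum},
\[
\E\|M_I\|_{\rm op}^{2\ell}
\le\sum_\Gamma(\log n)^{O(\Delta(\Gamma)+1)}\Phi(\Gamma)^2m(\Gamma)
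\le n^{r/2}(\log n)^{O(1)}.
\]
Thus $\E\|M_I\|_{\rm op}^2\le n^{r/(2\ell)+o(1)}$. Since $\ell$ is arbitrary,
the proof is complete.
\end{proof}

\subsection{Centered subgraph counts in $L^\theta$}

For an $r$-core $H$ and $u\in[n]^r$, let
\[
T_H(u)=\sum_\varphi X^{\varphi(H)},\qquad
\mu_H(u)=\sum_\varphi\E p^{\varphi(H)},
\]
where $\varphi$ runs over the injections $V(H)\to[n]$ that send the list of
roots to $u$. Note that $\sum_u\mu_H(u)\le m(H)$.

\begin{lemma}\label{lem:Ltheta}
Fix an integer $L\ge2$. Uniformly over connected $r$-cores $H$ with
$e\le\log^2n$ edges,
\[
\E|T_H(u)|^\theta\le2^{e/L}(\log n)^{O(\Delta+1)}\mu_H(u).
\]
\end{lemma}

\begin{proof}
We may assume $e\ge1$. Write $\mu=\mu_H(u)$ and $K=3(\Delta+r)$. In each
thread, mark the first edge, the last edge and every $L$th edge. The set $M$
of marked edges has size at most $e/L+2K$. The unmarked edges form
vertex-disjoint paths, which we call \emph{segments}. Each segment has fewer
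than $L$ edges, and all its vertices are non-roots of degree two in $H$.

\emph{Step 1: replacing edges by their means.} For a set $J$ of unmarked
edges, put
\[
S_J=\sum_\varphi X^{\varphi(H\setminus J)}p^{\varphi(J)}.
\]
Suppose that $J$ consists of $j$ maximal paths, called \emph{runs}. We claim
that
\begin{equation}\label{eq:SJ}
\E S_J^2\le(2e)^K\zeta^{2j}\mu,\qquad\text{where }
\zeta^2=2e(d+1)^L\frac qn\le n^{\chi-1+o(1)}.
\end{equation}

Let $H_J$ be obtained from $H$ by deleting the edges and interior vertices of
the runs. For an embedding $\psi$ of $H_J$, let $P(\psi)$ be the sum of
$p^{\varphi(J)}$ over its extensions $\varphi$. Then
$S_J=\sum_\psi X^{\psi(H_J)}P(\psi)$, and $P(\psi)$ is a function of $\sigma$.
Given $\sigma$, terms with different edge sets are orthogonal. As $H_J$ has no
isolated vertex, each edge set arises from at most $|\Aut H_J|$ embeddings.
Therefore
\[
\E S_J^2\le|\Aut H_J|\sum_\psi\E\big[p^{\psi(H_J)}P(\psi)^2\big]
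=|\Aut H_J|\sum_\varphi\E\big[p^{\varphi(H)}P(\varphi|_{H_J})\big].
\]
The graph $H_J$ is a union of at most $K+j$ pieces of threads. An automorphism
is determined by the image of the first oriented edge of each piece, so
$|\Aut H_J|\le(2e)^{K+j}$.

Now fix $\varphi$, condition on the labels of its image, and consider a term
of $P(\varphi|_{H_J})$. Bound the last edge of each run by $dq/n$. Then remove
the interior vertices of the run one at a time, starting from the free end. A
vertex outside the image of $\varphi$ contributes $d/n$ by~\eqref{eq:step},
and a vertex inside it contributes at most $dq/n$. Summing over the position
of the vertex gives at most $d+v(H)dq/n\le d+1$. So the conditional mean of
$P(\varphi|_{H_J})$ is at most $((d+1)^Lq/n)^j$. This proves~\eqref{eq:SJ}.

\emph{Step 2: uncentering the segments.} For each segment $I$, write
$X^I=Y^I+(X^I-Y^I)$. Then $T_H(u)=\sum_{\mathcal B}T_{\mathcal B}$, where
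$\mathcal B$ runs over sets of segments and
\[
T_{\mathcal B}=\sum_\varphi X^{\varphi(M)}
\prod_{I\notin\mathcal B}Y^{\varphi(I)}
\prod_{I\in\mathcal B}\big(X^{\varphi(I)}-Y^{\varphi(I)}\big).
\]
Since $\E[|X_f|\mid\sigma]\le2p_f$, the triangle inequality gives
\[
\E|T_{\mathcal B}|\le2^{|M|}\,2^{L|\mathcal B|}\mu.
\]
On the other hand, substituting $Y_f=X_f+p_f$ shows that
$T_{\mathcal B}=(-1)^{|\mathcal B|}\sum_JS_J$, summed over the sets $J$ that
meet every segment in $\mathcal B$. A set $J$ has at least one run in each
segment that it meets. So~\eqref{eq:SJ} and Minkowski's inequality give
\[
\E T_{\mathcal B}^2\le(2e)^K\mu\,(2^L\zeta)^{2|\mathcal B|}(1+2^L\zeta)^{2e}
\le2(2e)^K\mu\,(2^L\zeta)^{2|\mathcal B|}.
\]

\emph{Step 3: interpolation.} By H\"older's inequality,
$\E|T_{\mathcal B}|^\theta\le(\E|T_{\mathcal B}|)^{2-\theta}
(\E T_{\mathcal B}^2)^{\theta-1}$. Hence
\[
\big(\E|T_{\mathcal B}|^\theta\big)^{1/\theta}
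\le\big(2^{|M|+1}(2e)^K\mu\big)^{1/\theta}
\big(2^L\zeta^{2-2/\theta}\big)^{|\mathcal B|}.
\]
As $\theta>1$, the sum of the last factor over $\mathcal B$ is at most
$(1+2^L\zeta^{2-2/\theta})^e=1+o(1)$. Minkowski's inequality and
$|M|\le e/L+2K$ finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

It remains to prove~\eqref{eq:theta}. If $q$ is at most a constant $q_0(r)$,
it follows from~\eqref{eq:two}, because $\sum_cy_c^r\le(\sum_cy_c^2)^{r/2}$.
So assume that $q>q_0(r)\ge r$. If $c_1,\dots,c_r$ take exactly $j$ distinct
values, set
\[
x(c_1,\dots,c_r)=\omega_j:=(-1)^{j-1}\binom{q-1}{j-1}^{-1}.
\]
These numbers satisfy
\begin{equation}\label{eq:zero}
j\omega_j+(q-j)\omega_{j+1}=0\qquad(1\le j<r),
\end{equation}
so $x$ sums to zero in each coordinate. For $y\in\R^q$ let
\[
\mathcal K(y)=\sum_{c_1,\dots,c_r}x(c_1,\dots,c_r)\,y_{c_1}\cdots y_{c_r}.
\]
This is $q$ times the $r$th $k$-statistic of $y$.

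\begin{lemma}\label{lem:kstat}
If $q_0(r)$ is large enough and $\sum_cy_c=0$, then
\[
\sum_cy_c^r\le2\mathcal K(y)+C_r\,q\Big(\frac1q\sum_cy_c^2\Big)^{r/2}.
\]
\end{lemma}

\begin{proof}
Let $m_j=q^{-1}\sum_cy_c^j$. By homogeneity we may assume $m_2=1$, and then
$m_r\ge1$. M\"obius inversion over the partitions $\tau$ of $[r]$ gives
\[
x(c_1,\dots,c_r)=\sum_\tau a_\tau
\one\{c\text{ is constant on each block of }\tau\}.
\]
Here $a_\tau$ is $\omega_{|\tau|}$ plus a combination, with bounded
coefficients, of the $\omega_j$ with $j>|\tau|$. Thus
$a_\tau=O(q^{1-|\tau|})$, and the one-block partition has $a_\tau=1+O(1/q)$.
Consequently
\[
\frac{\mathcal K(y)}q=(1+O(1/q))\,m_r
+\sum_{|\tau|\ge2}O(1)\prod_{S\in\tau}m_{|S|}.
\]
Partitions with a singleton block contribute nothing, since $m_1=0$. For
$2\le j\le r$, H\"older's inequality gives $|m_j|\le m_r^{(j-2)/(r-2)}$. So
each remaining product is at most $m_r^{(r-4)/(r-2)}$ in absolute value. This
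exponent is less than one, and hence $\mathcal K(y)/q\ge m_r/2-O(1)$.
\end{proof}

Now take $y_c=\langle F,\xi^c\rangle$, so that $\sum_cy_c=0$. Since $x$ sums to
zero in each coordinate, $\mathcal K(y)=\sum_uF^ux_u$.

Suppose the roots lie in at least two components of a graph $\beta$. Averaging
over the label of one of these components and using~\eqref{eq:zero} gives
$\bar x(\beta)=0$. By Lemma~\ref{lem:cert}, the certificate is therefore
supported on connected cores, and
\[
g_u^{\rm short}=\sum_{H\text{ short, connected}}\frac{w_H}{|\Aut H|}\,T_H(u).
\]
Choose $L$ with $2^{1/L}\rho\le1$. Apply Minkowski's inequality
with~\eqref{eq:w} and Lemma~\ref{lem:Ltheta}, and then~\eqref{eq:key}
and~\eqref{eq:sum}:
\begin{align*}
\Big(\sum_u\E|g_u^{\rm short}|^\theta\Big)^{1/\theta}
&\le\sum_H(\log n)^{O(\Delta+1)}
\big(2^{e/L}\Phi(H)^\theta m(H)\big)^{1/\theta}\\
&\le n^{1/\theta}\sum_H(\log n)^{O(\Delta+1)}n^{-\delta\Delta/\theta}
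\le n^{1/\theta+o(1)}.
\end{align*}
By~\eqref{eq:long}, the same bound holds for $g_u$. Since
$\sum_u|F^u|^{\theta'}=\|F\|_{\theta'}^{r\theta'}$, H\"older's inequality
and~\eqref{eq:dual} give
\[
\E\,\mathcal K(y)\le n^{1/\theta+o(1)}
\big(\E\|F\|_{\theta'}^{r\theta'}\big)^{1/\theta'}.
\]
Take expectations in Lemma~\ref{lem:kstat}, and insert this bound
and~\eqref{eq:two}. The prefactors $n^{1/\theta+o(1)}$ and $qn^{o(1)}$ are both
at most $n$ for large $n$, so~\eqref{eq:theta} follows.\qed

\section{Information-theoretic limit}\label{sec:IT}

We use the percolation coupling from the proof of~\cite[Theorem~1.7]{CMSW25},
and add a moment estimate.

\begin{proof}[Proof of Theorem~\ref{thm:IT}]
Write $G=G_1\cup G_2$. Here $G_1$ contains each monochromatic pair
independently with probability $t=(a-b)/(n-b)=(1+o(1))sq/n$, and $G_2$ is an
independent Erd\H{o}s--R\'enyi graph of density $b/n$. Let $\mathcal E$ be the
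event that all community sizes are within $(n/q)^{2/3}$ of $n/q$. It holds with
high probability. On $\mathcal E$, the graph $G_1$ is subcritical in each
community, because $s<1$. So with high probability all its components have at
most $\log^2n$ vertices.

Condition on such a graph $G_1$, on $G_2$, and on the randomness of the
estimator. This fixes $\hs$. The labels are constant on the components of
$G_1$. Subject to this, their law is proportional to $(1-t)^{P}$, where $P$ is
the number of monochromatic pairs.

Fix $r$, and choose $j\le r$ components. Condition further on the labels of
all other components, in any way that is compatible with $\mathcal E$. Over
the $q^j$ remaining choices, $P$ varies by $O((n/q)^{2/3}\log^2n)=o(1/t)$. So
each choice has conditional probability at most $2q^{-j}$.

Let $S$ be a class of $\hs$ and let $c\in[q]$. The number of $r$-tuples in $S$
that meet exactly $j$ components is $O(|S|^j(\log n)^{2(r-j)})$. Hence
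\[
\E\big[\one_{\mathcal E}\,|\{u\in S:\sigma_u=c\}|^r\big]
=O\big((|S|/q+\log^2n)^r\big).
\]
Fix $\eps>0$, take $r$ large, and apply a union bound over the $q^2$ pairs
$(S,c)$. With high probability, every class $S$ meets every community in at
most $n^\eps(|S|/q+1)$ vertices. Summing over the classes gives
$A(\hs,\sigma)\le n^\eps(1/q+q/n)$. Since $\eps$ is arbitrary, the estimator
does not beat guessing.
\end{proof}

\end{document}
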